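\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\bf Robust Training with the Fewest Backpropagations:\\ Optimal Blocks for the Geometric Median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One backpropagation gives the mean of $b$ gradients in $\R^d$, whereas robust aggregation rules ordinarily require all the individual gradients. We determine how many forward- and reverse-mode differentiation passes robust aggregation needs. A $(1+\eps)$-approximate geometric median takes $\Theta(\min\{b,d,\eps^{-1/2}\})$ passes, with no logarithmic factors and no assumptions on the gradients; earlier methods give $O(\eps^{-2})$. The algorithm computes the median on a small block of directions selected from the gradients and lifts it back. Without reverse passes to select the block, the optimal count is $\Theta(\min\{d,\eps^{-1}\})$. We also show that two passes, and no fewer, give breakdown point $1/2$ with order-optimal expected error at every corruption level. This yields robust non-convex training at two passes per step.
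\end{abstract}

\section{Introduction}
Take a smooth, possibly non-convex, training objective that averages many losses:
\begin{equation}
\min_{x\in\R^d}\ f(x):=\frac1M\sum_{i=1}^M f_i(x).
\end{equation}
A step of mini-batch SGD draws $b$ of the losses. If their gradients at $x_t$ are stacked as the rows $g_1,\dots,g_b$ of a matrix $G\in\R^{b\times d}$, the step is
\begin{equation}
x_{t+1}=x_t-\frac{\gamma}{b}\,G^\top\one .
\end{equation}
Because the step is linear in $G$, one corrupted row can send it anywhere. The same linearity makes it cheap. Automatic differentiation returns a \textbf{reverse product} $G^\top w$ (one backpropagation) or a \textbf{forward product} $Gv$ for a constant multiple of the cost of evaluating the $b$ losses, and it never forms $G$ \cite{BS83,GW08}. Storing $G$ takes $bd$ words. When the losses share computation, as the tokens of a sequence or the nodes of a graph do, the generic way of obtaining $G$ takes $\min\{b,d\}$ products. This paper asks how many products a \emph{robust} gradient costs.

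\paragraph{Geometric Median on a Block.}
The geometric median (\textsc{Gm}) of the rows is a standard replacement for their mean, as it has breakdown point $1/2$ \cite{LR91}. Acharya et al.\ \cite{AHJ21} proposed to make it affordable by computing it on a small, well-chosen block of coordinates, with a memory to make up for what the block leaves out. They asked whether the structure of the gradients could be exploited to choose better blocks. Their proposal raises three questions. How small can a block be and still determine the median? How much does choosing it from the data help? How small can it be if only robustness is wanted? We allow blocks of arbitrary directions, each of which costs one forward product, and answer all three up to constant factors.

\paragraph{Overview of the Algorithm.}
Algorithm~\ref{alg:main} represents each gradient by its exact components in a selected subspace, together with a Gaussian sketch of the remainder. It computes the median of these short vectors. That median is a weighted mean, and one backpropagation with the same weights \emph{lifts} it to $\R^d$.

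The subspace should capture the dominant directions in which the gradients are seen from the true median. Since the median is unknown, Algorithm~\ref{alg:select} selects the subspace from an earlier estimate kept in memory. A better estimate gives a better block, which in turn gives a better estimate. Doubling the block size at each stage, up to size $m$, reaches relative error $O(m^{-2})$ at total cost $O(m)$.

\paragraph{Contributions.}
\begin{itemize}
\item An $\eps$-accurate \textsc{Gm} takes $\Theta(\min\{b,d,\eps^{-1/2}\})$ products (Theorem~\ref{thm:main}). The lower bound holds for all adaptive randomized algorithms. To our knowledge, the best upper bound independent of $b$ and $d$ that follows from earlier work is $O(\eps^{-2})$.
\item Methods that only project the gradients and then reweight them take $\Theta(\min\{d,\eps^{-1}\})$ products (Theorem~\ref{thm:blind}). Selecting the block with reverse products therefore gives exactly a quadratic saving.
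\item One forward and one reverse product give breakdown point $1/2$ and order-optimal expected error (Theorem~\ref{thm:robust}). One product does not suffice, and deterministic methods need more than $\min\{h,d-1\}$ products to tolerate $h$ corrupted rows. Theorem~\ref{thm:train} gives the resulting convergence rates.
\end{itemize}

\begin{table}[t]
\centering
\caption{Products per aggregation, for $b$ and $d$ large compared with $1/\eps$.}
\vspace{1mm}
\begin{tabular}{lcl}
\toprule
Method & Products & Guarantee\\
\midrule
Mean & $1$ & breakdown point $0$\\
Form $G$, then apply any rule & $\min\{b,d\}$ & that of the rule\\
\textsc{Gm} from sampled rows \cite{CLM16} & $O(\eps^{-2})$ & $\eps$-accurate \textsc{Gm}\\
Project and reweight (Theorem~\ref{thm:blind}) & $\Theta(\eps^{-1})$ & $\eps$-accurate \textsc{Gm}\\
Selected block (Theorem~\ref{thm:main}) & $\Theta(\eps^{-1/2})$ & $\eps$-accurate \textsc{Gm}\\
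Projected trimming (Theorem~\ref{thm:robust}) & $2$ & breakdown point $1/2$, optimal error order\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Computing the Geometric Median.}
For a stored matrix, Cohen et al.\ \cite{CLM16} give algorithms with running times $O(bd\log^3(b/\eps))$ and $O(d\eps^{-2})$. The first uses exact distances to the rows, which a few products do not reveal. The second reads $O(\eps^{-2})$ random rows, at one reverse product each. The exponent $2$ is optimal for uniform row sampling; see \cite{WY24,CKP26,CK26} and the references there. Dimension reduction that preserves the cost of median clustering uses about $\eps^{-2}$ dimensions \cite{SW18,MMR19}. We preserve only the quality of the minimizer, which permits far fewer. Our analysis builds on two known features of the objective: it has at most one flat direction \cite{CLM16}, and it grows quadratically near its minimum \cite{MS23}.

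\paragraph{Connection to Trace Estimation.}
Treating the leading directions exactly and sketching the rest is the idea of Hutch++ \cite{MMMW21}. Sobczyk and Luisier \cite{SL22} applied it to the estimation of row norms. We borrow this idea, and we find the leading directions with the randomized range finder of \cite{HMT11}. Our lower bound uses the Gaussian conditioning argument familiar from matrix-vector query complexity \cite{SER18,BHSW20}.

\begin{remark}
Three difficulties separate the median from trace estimation. The matrix whose leading directions matter depends on the unknown answer. The objective can be arbitrarily flat in one direction. Finally, the lifted point depends on the sketch, so its error could hide in the kernel of the sketch. Lemmas~\ref{lem:select}, \ref{lem:noise} and~\ref{lem:lift} address these in turn.
\end{remark}

\paragraph{Connection to Projection-Based Robustness.}
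Judging outliers by their projections goes back to Stahel and Donoho \cite{Sta81,Don82}. Random projections have recently been used for Byzantine-robust learning \cite{ZLF26,SAB26}; in particular, \cite{ZLF26} computes aggregation weights in a sketch and applies them to the original vectors. Bu et al.\ \cite{BGK21} estimate per-sample gradient norms by forward products for private training. Rules with the error order of Theorem~\ref{thm:robust} are known when $G$ is stored \cite{AFG23}. What is new in that theorem is that a single projection suffices, all the way to the breakdown point.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. A \emph{Gaussian sketch with $m$ rows} is a matrix with independent $\mathcal N(0,1/m)$ entries.

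\begin{definition}[\textbf{Product Model}]
An algorithm accesses $G\in\R^{b\times d}$ only through products $Gv$ and $G^\top w$. It may choose them adaptively and at random. Its cost is the number of products; other computation on real numbers is free.
\end{definition}

\begin{definition}[\textbf{Geometric Median}]
A geometric median of $a_1,\dots,a_n$ is a minimizer of $\phi(y)=\sum_i\|y-a_i\|$. A point $y$ is \emph{$\eps$-accurate} if $\phi(y)\le(1+\eps)\min\phi$.
\end{definition}

\begin{definition}[\textbf{Gross Corruption}]\label{def:gross}
Let $h=\psi b$ be an integer, with $0\le\psi<1/2$. At each step an adversary sees the whole past and the current batch, and replaces at most $h$ rows of $G$ by arbitrary vectors. The algorithm then draws its randomness for that step. A rule has \emph{breakdown point $1/2$} if, for every $\psi<1/2$, its expected error is bounded uniformly over the replacement rows.
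\end{definition}

The following assumptions are used only in Theorem~\ref{thm:train}.

\begin{assumption}[\textbf{Smoothness and Variance}]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz and $f^*=\inf f>-\infty$. Before corruption, the rows of $G$ at $x$ are independent, have mean $\nabla f(x)$, and satisfy $\E\|g_i-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[\textbf{Polyak-\L{}ojasiewicz Condition}]\label{as:pl}
For some $0<\mu\le L$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

\section{The Lifted Block Median}\label{sec:alg}

\paragraph{Preprocessing.}
We first make the number of points polynomial in $1/\eps$ and separate the median from the points. Draw $n_0=\lceil\eps^{-2}\rceil$ row indices uniformly with replacement, and call the corresponding rows $\tilde g_1,\dots,\tilde g_{n_0}$. These rows are not read. With one forward product, for $v\sim\mathcal N(0,I)$, compute
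\[
\tau=\frac{\eps}{n_0}\min_{t\in\R}\sum_{i}|t-\ip{v}{\tilde g_i}|.
\]
If $\tau=0$, then almost surely the sampled rows coincide, and we return that row. Otherwise let $a_1,\dots,a_n\in\R^{d+1}$ be the $n=2n_0$ points $(\tilde g_i,\pm\tau)$. A product with this new data matrix costs one product of the same kind with $G$.

\begin{lemma}[\textbf{Preprocessing}]\label{lem:pre}
With probability at least $0.97$, the first $d$ coordinates of every $\eps$-accurate median of the points $(\tilde g_i,\pm\tau)$ form a $C\eps$-accurate median of the rows of $G$.
\end{lemma}

The sampling part of this lemma is known \cite{WY24,CK26}; we include a short proof for completeness.

From now on the points $a_i$ are fixed, with $\tau>0$. They are not collinear, so they have a unique median $y^*$. By symmetry $y^*$ lies in the hyperplane $\Pi=\R^d\times\{0\}$, which contains no $a_i$. For $y\in\Pi$ put
\[
u_i(y)=\frac{y-a_i}{\|y-a_i\|},\qquad u_i=u_i(y^*),\qquad r_i=\|y^*-a_i\|.
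\]
Write $\phi^*=\phi(y^*)=nR$ and $\rho_i=r_i+R$. Then
\begin{equation}\label{eq:opt}
\sum_iu_i=0,\qquad \sum_i\rho_i=2\phi^*.
\end{equation}

\begin{algorithm}[t]
\caption{Lifted Block Median}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} the preprocessed points $a_1,\dots,a_n$ and a power of two $m\ge4$
\STATE $J\gets1+\lceil\log_2\log_2m\rceil$, \quad $y_0\gets0$
\FOR{$j=1,\dots,J$}
\STATE $m_j\gets2^{j-J}m$
\STATE $V\gets$ output of Algorithm~\ref{alg:select} on $(y_{j-1},m_j)$
\STATE $Q\gets$ orthonormal basis of $V$, \quad $P\gets I-QQ^\top$
\STATE Draw a fresh Gaussian sketch $S$ with $m_j$ rows and define $\Phi y=(Q^\top y,\ SPy)$
\STATE Compute $\Phi a_1,\dots,\Phi a_n$ \hfill (at most $2m_j+1$ forward products)
\STATE $z\gets$ a median of $\Phi a_1,\dots,\Phi a_n$ that lies in their hyperplane of symmetry
\STATE $w_i\gets1/\|z-\Phi a_i\|$, \quad $y_j\gets\sum_iw_ia_i/\sum_iw_i$ \hfill (one reverse product)
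\ENDFOR
\STATE \textbf{Return:} the first $d$ coordinates of $y_J$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Block Selection}\label{alg:select}
\begin{algorithmic}
\STATE \textbf{Input:} memory $y\in\Pi$ and block size $m$
\STATE Draw fresh independent Gaussian sketches $S'\in\R^{m\times(d+1)}$ and $\Omega\in\R^{m\times n}$
\STATE $\tilde r_i\gets\|S'(y-a_i)\|$, \quad $\tilde\rho_i\gets\frac1n\sum_l\|S'(a_i-a_l)\|$ \hfill ($m$ forward products)
\STATE Let $B$ have columns $\sqrt{\tilde\rho_i}\,(y-a_i)/\tilde r_i$, and compute $B\Omega^\top$ \hfill ($m$ reverse products)
\STATE \textbf{Return:} the span $V$ of the columns of $B\Omega^\top$ and the last coordinate vector
\end{algorithmic}
\end{algorithm}

\paragraph{Block Selection Strategy.}
Let $P$ be the orthogonal projection onto $V^\perp$. We measure the quality of a block $V$ and of an estimate $y\in\Pi$ by
\[
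\beta(V)=\frac1{\phi^*}\Big\|P\sum_i\rho_iu_iu_i^\top P\Big\|,\qquad
\Delta(y)=\frac1{\phi^*}\sum_i\rho_i\|u_i(y)-u_i\|^2 .
\]
By \eqref{eq:opt}, we always have $\beta\le2$ and $\Delta\le8$. An estimate that sees the points in nearly the right directions yields a good block.

\begin{lemma}[\textbf{Quality of the Block}]\label{lem:select}
For fixed $y\in\Pi$, with probability at least $1-Cn^2e^{-cm}$, Algorithm~\ref{alg:select} returns a block with $\beta(V)\le C(\Delta(y)+1/m)$.
\end{lemma}

\paragraph{Lifting.}
Since $V$ contains the last coordinate vector, the points $\Phi a_i$ are again symmetric about a hyperplane and at distance $\tau$ from it. By convexity they have a median $z$ in that hyperplane, so the weights $w_i$ are finite. Optimality of $z$ says $\sum_iw_i(z-\Phi a_i)=0$. Hence the lifted point $y^+=\sum_iw_ia_i/\sum_iw_i$ satisfies $\Phi y^+=z$. Mirror points receive equal weights, so $y^+\in\Pi$.

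\paragraph{The Memory Mechanism.}
The only state passed between stages is the lifted point. It determines which directions are examined next, and it is never added to the data.

\begin{remark}
This differs from the memory in Algorithm~1 of \cite{AHJ21} (June 2021 version), which averages the residuals of all rows, including corrupted ones. Take $d=2$, block size $1$, $b\ge3$, and honest gradients that vanish at $x_0$. A single corrupted gradient $(K,K)$ at the first step leaves $\gamma K/b$ in memory. At the second step every row carries this value, so the iterate moves by $\gamma K/b$, which is arbitrarily large. We do not rely on the guarantees of that paper.
\end{remark}

\section{Computational Complexity Analysis}

\begin{theorem}[\textbf{Cost of the Geometric Median}]\label{thm:main}
Let $b,d\ge1$ and $0<\eps<1$. There is an algorithm that, for every $G\in\R^{b\times d}$, uses $O(\min\{b,d,\eps^{-1/2}\})$ products and returns an $\eps$-accurate median of the rows with probability at least $0.9$. Every algorithm that succeeds with probability at least $2/3$ on every $G$ needs $\Omega(\min\{b,d,\eps^{-1/2}\})$ products.
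\end{theorem}

The bound $O(\eps^{-1/2})$ is attained by Algorithm~\ref{alg:main}. Its products fall into $O(\log\log(1/\eps))$ parallel rounds as $\eps\to0$. Each median it computes has $O(\eps^{-2})$ points in $O(\eps^{-1/2})$ dimensions, whatever $b$ and $d$ are.

Call an algorithm \emph{project-and-reweight} if it makes forward products, possibly adaptively, and then returns a single reverse product $G^\top w$ as its answer.

\begin{theorem}[\textbf{Cost without Block Selection}]\label{thm:blind}
Let $b\ge6$. For project-and-reweight algorithms, Theorem~\ref{thm:main} holds with $\min\{d,\eps^{-1}\}$ in place of $\min\{b,d,\eps^{-1/2}\}$ in both bounds.
\end{theorem}

\subsection{Proof Outline}
Fix one stage, with a block $V$ that contains the last coordinate vector and a sketch $S$ with $m$ rows. The flatness of the objective is measured by
\[
\lambda=\min_{\|e\|=1}\sum_i\frac{1-\ip{e}{u_i}^2}{\rho_i}.
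\]
We have $0<\lambda\le n/R$, because the points are not collinear, but $\lambda$ can be arbitrarily small. The sketch perturbs the optimality condition $\sum_iu_i=0$ into
\[
\nu=\sum_i\frac{u_i}{\|\Phi u_i\|},\qquad\text{and we put}\qquad N=\|\nu\|+\|\Phi\nu\|.
\]
The key point is that the perturbation shrinks with $\lambda$. When the objective is flat, the $u_i$ are nearly parallel. The sketch then rescales them by nearly the same factor, and a common factor does not affect $\sum_iu_i=0$.

\begin{lemma}[\textbf{Bounding the Perturbation}]\label{lem:noise}
There is an event $\cE$, of probability at least $1-Cn^2e^{-cm}$ over $S$, such that
\[
\E[N^2\one_{\cE}]\le C\lambda\phi^*\Big(\frac{\beta(V)}m+\frac1{m^2}\Big).
\]
\end{lemma}

\begin{lemma}[\textbf{Bounding the Lifted Point}]\label{lem:lift}
On the same event $\cE$, the lifted point satisfies
\[
\phi(y^+)-\phi^*\le\frac{CN^2}{\lambda},\qquad
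\Delta(y^+)\le C\Big(\frac{\phi(y^+)-\phi^*}{\phi^*}+\frac Nn+\frac1m\Big).
\]
\end{lemma}

When the two lemmas are combined, $\lambda$ cancels and the relative error is $O(\beta/m+1/m^2)$. The trivial bound $\beta\le2$ gives the upper bound in Theorem~\ref{thm:blind}. With Lemma~\ref{lem:select}, each stage replaces $m\Delta$ by roughly its square root. After $O(\log\log m)$ stages we have $\beta=O(1/m)$, which gives the upper bound in Theorem~\ref{thm:main}.

For the lower bounds, we arrange the rows so that one coordinate of the median encodes the squared Frobenius norm of a Gaussian matrix. The part of that matrix which the products have not touched contributes a chi-squared variable that no algorithm can predict.

\section{Convergence Guarantees with Two Products per Step}
If the goal is robustness and not the median itself, a block of dimension one is enough. Algorithm~\ref{alg:trim} trims the batch in a random projection and backpropagates through the remaining samples. A row at distance $r$ from the honest ones survives with probability proportional to at most $r^{-k}$, which offsets the damage it can do to the $k$-th moment of the error.

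\begin{algorithm}[t]
\caption{Projected Trimming}\label{alg:trim}
\begin{algorithmic}
\STATE \textbf{Input:} corruption bound $h<b/2$ and block size $k\ge1$
\STATE Draw $U\in\R^{d\times k}$ with independent $\mathcal N(0,1)$ entries; $z_i\gets U^\top g_i$ \hfill ($k$ forward products)
\STATE $\bar z\gets$ coordinate-wise median of $z_1,\dots,z_b$
\STATE $I\gets$ indices of the $b-\lfloor4h/3\rfloor$ points $z_i$ nearest to $\bar z$, with ties broken by index
\STATE \textbf{Return:} $\hat g=\frac1{|I|}\sum_{i\in I}g_i$ \hfill (one reverse product)
\end{algorithmic}
\end{algorithm}

For a set $\sG$ of rows, let $\bar g_{\sG}$ be their mean and let $\sigma_{\sG}^2=\frac1{|\sG|}\sum_{i\in\sG}\|g_i-\bar g_{\sG}\|^2$.

\begin{theorem}[\textbf{Cost of Robustness}]\label{thm:robust}
For every $G$, every $h=\psi b<b/2$, every set $\sG$ of $b-h$ rows and every integer $k\ge1$, Algorithm~\ref{alg:trim} uses $k+1$ products and satisfies
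\begin{equation}\label{eq:robust}
\big(\E\|\hat g-\bar g_{\sG}\|^k\big)^{1/k}\le C\sqrt{\frac{\psi}{1-2\psi}}\;\sigma_{\sG}.
\end{equation}
Conversely, let $h\ge1$ and $d\ge2$, and consider the guarantee \eqref{eq:robust} with $k=1$.
\begin{enumerate}
\item[(a)] No rule satisfies it with $C<1$, even with full access to $G$.
\item[(b)] No rule that uses one product satisfies it with any finite $C$.
\item[(c)] No deterministic rule that uses at most $\min\{h,d-1\}$ products satisfies it with any finite $C$.
\end{enumerate}
\end{theorem}

Part (a) is the known lower bound of \cite{AFG23}, restated for randomized rules.

\begin{theorem}[\textbf{Non-convex Training}]\label{thm:train}
Suppose that Assumption~\ref{as:smooth} holds and that batches are corrupted as in Definition~\ref{def:gross}. Let $\hat g_t$ be the output of Algorithm~\ref{alg:trim} at $x_t$. Put $R_0=f(x_0)-f^*$ and
\[
\delta=C\sigma\Big(\frac1{\sqrt b}+\sqrt{\frac\psi{1-2\psi}}\Big).
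\]
With two products per step ($k=1$), the iteration $x_{t+1}=x_t-\gamma\hat g_t/\|\hat g_t\|$, where $\gamma=\sqrt{2R_0/(LT)}$ and $0/0=0$, satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|\le\sqrt{\frac{2LR_0}T}+2\delta .
\]
With three products per step ($k=2$), the iteration $x_{t+1}=x_t-\hat g_t/L$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|^2\le\frac{2LR_0}T+\delta^2 .
\]
Under Assumption~\ref{as:pl} it also satisfies $\E f(x_T)-f^*\le(1-\mu/L)^TR_0+\delta^2/(2\mu)$.
\end{theorem}

The error floor has no factor that grows with $d/k$, and it vanishes as $\psi\to0$ and $b\to\infty$. The floor stated in \cite{AHJ21} carries a worst-case factor $(d/k)^2$ and scales with a uniform bound on the second moment of the gradients.

\section{Conclusion}
A small block suffices to compute the geometric median in any dimension. The optimal number of products is of order $\eps^{-1/2}$ when reverse products may be used to select the block, and of order $\eps^{-1}$ for methods that only project and reweight. Robustness alone needs one direction, so it costs one forward product more than the mean.

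\section{Limitation}
The lower bounds treat differentiation as a black box. They do not apply when the architecture makes per-sample gradient norms cheap \cite{Goo15}. We assume exact arithmetic and exact low-dimensional medians. We have not optimized constants, and we report no experiments.

An $\eps$-accurate median need not be robust, since one distant row inflates $\phi^*$. We therefore claim a breakdown point only for Algorithm~\ref{alg:trim}, which needs the bound $h$. Its error is optimal in terms of the total variance. Spectral filters \cite{DHL19} achieve error in terms of the largest directional variance, a stronger guarantee that we do not study.

\section{Broader Impact}
Cheaper robust aggregation may make defenses against poisoned data easier to deploy. The guarantees require all products in a step to refer to the same matrix, fixed before the random directions are drawn. They do not protect against remote workers who can answer different products inconsistently.

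\clearpage
\appendix
\begin{center}\textbf{\Large Missing Proofs}\end{center}

\section{Useful Facts}

\begin{fact}[\textbf{Gaussian Sketches}]\label{fact:sketch}
Let $S$ be a Gaussian sketch with $m$ rows and let $A$ be a fixed matrix. With probability at least $1-2e^{-cm}$, every vector $\xi$ satisfies
\begin{equation}\label{eq:dev}
\big|\|SA\xi\|-\|A\xi\|\big|\le\tfrac14\|A\xi\|+\frac{C\|A\|_F\|\xi\|}{\sqrt m}.
\end{equation}
\end{fact}
\begin{proof}
The matrix deviation inequality \cite{LMPV17} states that, for a bounded set $T$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{x\in T}\big|\|Sx\|-\|x\|\big|\le\frac{C_0}{\sqrt m}\Big(\E\sup_{x\in T}\ip{v}{x}+t\sup_{x\in T}\|x\|\Big),\qquad v\sim\mathcal N(0,I),
\]
where $C_0$ is absolute. Take $t=\sqrt m/(8C_0)$ and $T=\{A\xi:\|A\xi\|\le1,\ \|A\|_F\|\xi\|\le t\}$. Since $\E\|A^\top v\|\le\|A\|_F$, the right side is at most $1/4$. Homogeneity gives \eqref{eq:dev}.
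\end{proof}

If $A$ is an orthonormal basis of a line or a plane and $m$ exceeds an absolute constant, then \eqref{eq:dev} says that lengths in this subspace change by a factor in $[\frac12,\frac32]$. In Lemmas~\ref{lem:select}--\ref{lem:lift} we may assume that $m$ is this large, since otherwise the probability bounds are vacuous.

\begin{fact}[\textbf{Quadratic Forms}]\label{fact:quad}
Let $\Xi=S^\top S-I$. For every fixed square matrix $A$,
\[
\E\ip{\Xi}{A}^2\le2\|A\|_F^2/m,\qquad \E\ip{\Xi}{A}^4\le C\|A\|_F^4/m^2 .
\]
\end{fact}
Indeed, diagonalizing the symmetric part of $A$ writes $\ip{\Xi}{A}$ as a weighted sum of independent centered $\chi^2_1$ variables, whose squared weights add up to at most $\|A\|_F^2/m$.

\begin{fact}[\textbf{Elementary Geometry}]\label{fact:geo}
For $p\ne0$, a unit vector $u$ and $\alpha>0$,
\[
\|p\|-\ip up=\frac{\|p\|}2\Big\|\frac p{\|p\|}-u\Big\|^2\le\frac{\|p-\alpha u\|^2}{2\alpha},\qquad
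\Big\|\frac p{\|p\|}-u\Big\|\le\frac{2\|p-\alpha u\|}\alpha .
\]
The quantity $\sin(p,p')=\min_{t\in\R}\|p-tp'\|/\|p\|$ is a metric on lines through the origin.
\end{fact}
The first inequality follows from $\|p-\alpha u\|^2=(\|p\|-\alpha)^2+2\alpha(\|p\|-\ip up)$, and the second from the triangle inequality. The sine equals the operator norm of the difference of the projections onto the two lines.

\section{Proof of Lemma~\ref{lem:pre} (Preprocessing)}
\begin{proof}
Let $\bar\phi_G(y)$ and $\bar\phi_s(y)$ be the \emph{average} distances from $y\in\R^d$ to all rows and to the sampled rows. Let $y_G$ minimize $\bar\phi_G$.

For $v\in\R^d$, let $K_v$ be the Kolmogorov distance between the empirical laws of $\ip v{g_i}$ and of $\ip v{\tilde g_i}$. For a real random variable $X$, the function $t\mapsto\E|t-X|$ has derivative $2\Pr(X\le t)-1$ almost everywhere. So the difference of these functions for the two laws is $2K_v$-Lipschitz. Also $\|y\|=\sqrt{\pi/2}\,\E|\ip vy|$ for $v\sim\mathcal N(0,I)$. By Cauchy--Schwarz, $\bar\phi_s-\bar\phi_G$ is therefore $\Lambda$-Lipschitz with $\Lambda^2=2\pi\,\E_vK_v^2$.

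For fixed $v$, the Dvoretzky--Kiefer--Wolfowitz inequality $\Pr(K_v>t)\le2e^{-2n_0t^2}$ \cite{Mas90} gives $\E K_v^2\le1/n_0\le\eps^2$. Given the sample, $\E\tau\le\eps\min\bar\phi_s$. By Markov's inequality, with probability at least $0.97$,
\[
\Lambda\le C\eps,\qquad \bar\phi_s(y_G)\le100\,\bar\phi_G(y_G),\qquad \tau\le100\,\eps\min\bar\phi_s .
\]
Let $y$ consist of the first $d$ coordinates of an $\eps$-accurate median of the points $(\tilde g_i,\pm\tau)$. Then
\[
\bar\phi_s(y)\le(1+\eps)(\min\bar\phi_s+\tau)\le(1+C\eps)\bar\phi_s(y_G).
\]
In particular $\|y-y_G\|\le\bar\phi_s(y)+\bar\phi_s(y_G)\le C\bar\phi_s(y_G)$. It follows that
\[
\bar\phi_G(y)-\bar\phi_G(y_G)\le C\eps\,\bar\phi_s(y_G)+\Lambda\|y-y_G\|\le C\eps\,\bar\phi_G(y_G).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:select} (Quality of the Block)}
\begin{proof}
By Fact~\ref{fact:sketch}, except with probability $Cn^2e^{-cm}$, the sketch $S'$ changes the length of every $y-a_i$ and every $a_i-a_l$ by a factor in $[\frac12,\frac32]$. The number $\phi(a_i)/n$ is at most $r_i+R$ and at least $\max\{R,r_i-R\}$, so it lies in $[\rho_i/3,\rho_i]$. Hence column $i$ of $B$ equals $\sqrt{\rho_i}\,u_i(y)$ times a number in $[c,C]$. In particular $\|B\|_F^2\le C\phi^*$.

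Now apply Fact~\ref{fact:sketch} to the sketch $\Omega$ and the matrix $B^\top$. Every unit vector $v\perp V$ has $\Omega B^\top v=0$, so \eqref{eq:dev} gives $\|B^\top v\|^2\le C\phi^*/m$. Therefore
\[
\sum_i\rho_i\ip v{u_i}^2\le2\sum_i\rho_i\ip v{u_i(y)}^2+2\phi^*\Delta(y)\le C\phi^*\Big(\frac1m+\Delta(y)\Big).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:noise} (Bounding the Perturbation)}
\begin{proof}
Write $\beta=\beta(V)$.

\emph{A reference direction.} Let $K=\sum_iu_iu_i^\top/\rho_i$ and $H=\operatorname{tr}K=\sum_i1/\rho_i$. Then $\lambda=H-\|K\|$. By Cauchy--Schwarz and \eqref{eq:opt}, $H\ge n/(2R)$. If $\lambda>H/2$, put $e=0$. Otherwise let $e$ be a top unit eigenvector of $K$. Choose $e_i\in\{e,-e\}$ with $\ip{e_i}{u_i}\ge0$. We claim that
\begin{equation}\label{eq:ref}
\sum_i\frac{\|u_i-e_i\|^2}{\rho_i}\le2\lambda,\qquad \|Pe\|^2\le4\beta .
\end{equation}
Both are clear when $e=0$. Otherwise the first follows from $\|u_i-e_i\|^2\le2(1-\ip e{u_i}^2)$. For the second, use $K\succeq\|K\|ee^\top$, $\|K\|\ge H/2\ge n/(4R)$ and $1/\rho_i\le\rho_i/R^2$ to get
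\[
\frac n{4R}\|Pe\|^2\le\|PKP\|\le\frac{\beta\phi^*}{R^2}=\frac{\beta n}R .
\]

\emph{The event.} For every $x$ we have $\big|\|\Phi x\|-\|x\|\big|\le\big|\|SPx\|-\|Px\|\big|$. Applying Fact~\ref{fact:sketch} to $PA$ shows that it also holds with $\Phi$ in place of $S$. Let $\cE$ be the event that \eqref{eq:dev} holds for $\Phi$ and each of the following $O(n^2)$ matrices:
\begin{itemize}
\item the vector $e$, and an orthonormal basis $A_{ij}$ of $\spn(u_i,u_j)$ for each pair $i,j$;
\item the concatenation $A_j=[A_{1j},\dots,A_{nj}]$ for each $j$;
\item the matrix $A_0$ with columns $\sqrt{\rho_i}\,u_i$.
\end{itemize}
This event has the stated probability. On it,
\begin{equation}\label{eq:planes}
\tfrac12\|x\|\le\|\Phi x\|\le\tfrac32\|x\|\qquad\text{for $x=e$ and for all $x\in\spn(u_i,u_j)$.}
\end{equation}

\emph{Expansion of $\nu$.} Put $s_i=\ip{Pu_i}{\Xi Pu_i}=\|\Phi u_i\|^2-1$ and $s_0=\ip{Pe}{\Xi Pe}$. On $\cE$ all these numbers lie in $[-\frac34,\frac54]$. With $p_i^\pm=P(u_i\pm e_i)$, the symmetry of $\Xi$ gives
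\[
s_i-s_0=\ip{p_i^-}{\Xi p_i^+}.
\]
Let $\omega(s)=(1+s)^{-1/2}+s/2$. Since $\sum_iu_i=0$, on $\cE$ we have
\begin{align}
\nu&=\sum_iu_i\big[(1+s_i)^{-1/2}-(1+s_0)^{-1/2}\big]\label{eq:nu}\\
&=-\frac12\sum_iu_i(s_i-s_0)+\sum_iu_i\big[\omega(s_i)-\omega(s_0)\big].\nonumber
\end{align}

\emph{The linear term.} Let $Y$ have columns $\sqrt{\rho_i}\,p_i^+$. By \eqref{eq:opt} and \eqref{eq:ref},
\[
\|Y\|^2\le2\beta\phi^*+4\phi^*\|Pe\|^2\le18\beta\phi^*.
\]
Coordinate $l$ of $\sum_iu_i(s_i-s_0)$ equals $\ip{\Xi}{X_lY^\top}$, where $X_l$ has columns $u_{il}\,p_i^-/\sqrt{\rho_i}$. Fact~\ref{fact:quad} and \eqref{eq:ref} give
\[
\E\Big\|\sum_iu_i(s_i-s_0)\Big\|^2\le\frac2m\|Y\|^2\sum_l\|X_l\|_F^2
=\frac2m\|Y\|^2\sum_i\frac{\|p_i^-\|^2}{\rho_i}\le\frac{72\beta\lambda\phi^*}m .
\]

\emph{The remainder.} On $[-\frac34,\frac54]$ we have $|\omega'(s)|\le C|s|$. So on $\cE$,
\[
|\omega(s_i)-\omega(s_0)|\le C(|s_i|+|s_0|)\,|s_i-s_0|.
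\]
By Cauchy--Schwarz and Fact~\ref{fact:quad}, the right side has second moment at most $C\|p_i^-\|^2/m^2$. Using Cauchy--Schwarz again, with weights $\rho_i$,
\[
\E\Big[\one_{\cE}\Big\|\sum_iu_i\big[\omega(s_i)-\omega(s_0)\big]\Big\|^2\Big]
\le2\phi^*\sum_i\frac{C\|p_i^-\|^2}{m^2\rho_i}\le\frac{C\lambda\phi^*}{m^2}.
\]
This proves the required bound for $\|\nu\|^2$.

\emph{The sketched perturbation.} By \eqref{eq:nu}, on $\cE$ we have $\nu=A_0\xi$ with $|\xi_i|\le C|s_i-s_0|/\sqrt{\rho_i}$. Fact~\ref{fact:quad} and \eqref{eq:ref} give $\E[\one_{\cE}\|\xi\|^2]\le C\lambda/m$. Inequality \eqref{eq:dev} for $A_0$ holds for all vectors at once, so it applies to this $\xi$. It yields $\|\Phi\nu\|^2\le C\|\nu\|^2+C\phi^*\|\xi\|^2/m$. Taking expectations on $\cE$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:lift} (Bounding the Lifted Point)}
\begin{proof}
We work on $\cE$. Let $z=\Phi y^+$, $z^*=\Phi y^*$ and $t=\|z-z^*\|$. Put
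\[
\ell_i=\|z-\Phi a_i\|=\frac1{w_i},\qquad \ell_i^*=\|z^*-\Phi a_i\|,\qquad W=\sum_iw_i,
\]
\[
v_i=\frac{z-\Phi a_i}{\ell_i},\qquad v_i^*=\frac{z^*-\Phi a_i}{\ell_i^*}=\frac{\Phi u_i}{\|\Phi u_i\|},\qquad \theta_i=\|v_i-v_i^*\|.
\]
Then $\sum_iv_i=0$ and $\sum_iv_i^*=\Phi\nu$. By \eqref{eq:planes}, $\ell_i^*\le\frac32r_i$. Since $z$ is a median, $nt\le\sum_i(\ell_i+\ell_i^*)\le2\sum_i\ell_i^*\le3nR$. Consequently
\begin{equation}\label{eq:ell}
\ell_i\le\ell_i^*+t\le3\rho_i,\qquad W\ge\frac13\sum_i\frac1{\rho_i}\ge\frac\lambda3 .
\end{equation}

\emph{Step 1: the error in the sketch.} We show that
\begin{equation}\label{eq:theta}
\sum_i\theta_i^2\le2N,\qquad \sum_i\ell_i\theta_i^2\le CN^2/\lambda .
\end{equation}
If $t=0$, then every $\theta_i$ is zero, so assume $t>0$. From $z-z^*=\ell_iv_i-\ell_i^*v_i^*$ we get $\ip{v_i-v_i^*}{z-z^*}=\frac12(\ell_i+\ell_i^*)\theta_i^2$. Summing over $i$,
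\begin{equation}\label{eq:mono}
\sum_i(\ell_i+\ell_i^*)\theta_i^2=-2\ip{\Phi\nu}{z-z^*}\le2Nt .
\end{equation}
As $\ell_i+\ell_i^*\ge t$, the first inequality in \eqref{eq:theta} follows.

For the second, let $\kappa_i=\sin(z-z^*,v_i^*)$, and let $i_0$ minimize $\kappa_i$. By \eqref{eq:planes} and Fact~\ref{fact:geo},
\[
\sin(u_i,u_{i_0})\le3\sin(v_i^*,v_{i_0}^*)\le6\kappa_i .
\]
Taking $e=u_{i_0}$ in the definition of $\lambda$ gives $\lambda\le36\sum_i\kappa_i^2/\rho_i$. Moreover
\[
\ell_i\theta_i=\|(z-z^*)+(\ell_i^*-\ell_i)v_i^*\|\ge t\kappa_i .
\]
With \eqref{eq:ell} and \eqref{eq:mono}, this yields $\lambda t^2/108\le\sum_i\ell_i\theta_i^2\le2Nt$. Hence $t\le216N/\lambda$, and \eqref{eq:theta} follows.

\emph{Step 2: the error vectors in the original space.} Define
\[
\alpha_i=\frac{\ell_i}{\|\Phi u_i\|}\ge\frac23\ell_i,\qquad q_i=(y^+-a_i)-\alpha_iu_i .
\]
Then $\Phi q_i=\ell_i(v_i-v_i^*)$, so $\|\Phi q_i\|=\ell_i\theta_i$. Since $\sum_iw_i(y^+-a_i)=0$, we also have $\sum_iw_iq_i=-\nu$.

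We can write $q_i=(y^+-y^*)+(r_i-\alpha_i)u_i$. The first summand cancels in differences, so $q_i-q_j\in\spn(u_i,u_j)$. Thus \eqref{eq:planes} applies to these differences, even though they depend on the sketch. Fix $j$ minimizing $\ell_j\theta_j$. Then
\begin{equation}\label{eq:q}
\|q_i-q_j\|\le4\ell_i\theta_i\quad\text{for all }i,\qquad
\bar q:=\sum_iw_i(q_i-q_j)=-\nu-Wq_j .
\end{equation}

\emph{Step 3: the objective.} By \eqref{eq:q} and Cauchy--Schwarz, $\|\bar q\|^2\le16(\sum_i\theta_i)^2\le16W\sum_i\ell_i\theta_i^2$. By \eqref{eq:ell} and \eqref{eq:theta},
\[
W\|q_j\|^2\le\frac{2\|\nu\|^2+2\|\bar q\|^2}W\le\frac{CN^2}\lambda,\qquad
\sum_iw_i\|q_i\|^2\le2W\|q_j\|^2+32\sum_i\ell_i\theta_i^2\le\frac{CN^2}\lambda .
\]
Because $\sum_iu_i=0$, we have $\phi^*=\sum_i\ip{u_i}{y^+-a_i}$. Fact~\ref{fact:geo} now gives the first claim:
\begin{equation}\label{eq:gap}
\Gamma:=\phi(y^+)-\phi^*=\frac12\sum_i\|y^+-a_i\|\,\|u_i(y^+)-u_i\|^2\le\sum_i\frac{\|q_i\|^2}{2\alpha_i}\le\frac{CN^2}\lambda .
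\end{equation}

\emph{Step 4: the directions.} Expand each $w_i(q_i-q_j)$ in the basis $A_{ij}$. This writes $\bar q=A_j\xi$, where $\|A_j\|_F^2\le2n$ and $\|\xi\|^2\le16\sum_i\theta_i^2\le32N$. By \eqref{eq:dev} for $A_j$ and by \eqref{eq:q},
\[
\|\bar q\|\le C\big(\|\Phi\bar q\|+\sqrt{nN/m}\big)\le C\big(W\ell_j\theta_j+N+n/m\big).
\]
Using \eqref{eq:q} again, together with the choice of $j$, we get $\|q_i\|\le C\ell_i\theta_i+C(N+n/m)/W$ for every $i$. By Fact~\ref{fact:geo},
\[
\|u_i(y^+)-u_i\|\le\min\Big\{2,\ C\theta_i+C\frac{w_i}W\Big(N+\frac nm\Big)\Big\}.
\]
For $s,s'\ge0$ we have $\min\{2,s+s'\}^2\le2s^2+4s'$. Summing over $i$ and using \eqref{eq:theta},
\begin{equation}\label{eq:dirs}
\sum_i\|u_i(y^+)-u_i\|^2\le C(N+n/m).
\end{equation}
Finally, $n\|y^+-y^*\|\le\phi(y^+)+\phi^*$, so $\rho_i\le\|y^+-a_i\|+\Gamma/n+3R$. Multiply this by $\|u_i(y^+)-u_i\|^2$, which is at most $4$, and sum over $i$. By \eqref{eq:gap} and \eqref{eq:dirs},
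\[
\phi^*\Delta(y^+)\le2\Gamma+4\Gamma+CR(N+n/m).
\]
Dividing by $\phi^*=nR$ gives the second claim.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:blind}: Upper Bounds}
\begin{proof}
Either $d$ forward products or $b$ reverse products recover $G$, and a median is a convex combination of the rows. It therefore suffices to prove the bounds in terms of $\eps$. By Lemma~\ref{lem:pre}, after rescaling $\eps$ by a constant, it is enough to find an $\eps$-accurate median of $a_1,\dots,a_n$ with probability at least $0.98$. Recall that $n=O(\eps^{-2})$.

Consider one stage of size $m$, conditionally on its block, and put $\eta^2=\beta(V)/m+1/m^2\le3$. Since $\lambda\phi^*\le n^2$, Lemma~\ref{lem:noise} gives $\E[\one_{\cE}N/n]\le C\eta$. With Lemma~\ref{lem:lift} we obtain
\begin{equation}\label{eq:stage}
\E\big[\one_{\cE}(\phi(y^+)-\phi^*)\big]\le C\eta^2\phi^*,\qquad \E\big[\one_{\cE}\Delta(y^+)\big]\le C\eta .
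\end{equation}

\emph{Theorem~\ref{thm:blind}.} Run a single stage in which $V$ is the last coordinate axis and $m=\lceil C_1/\eps\rceil$. This is a project-and-reweight algorithm with $O(m)$ products, and $\eta^2\le3/m$. If the constant $C_1$ is large enough, $\cE$ fails with probability at most $0.01$. Markov's inequality and \eqref{eq:stage} then give the claim.

\emph{Theorem~\ref{thm:main}.} Run Algorithm~\ref{alg:main} with $m$ the least power of two above $C_1\eps^{-1/2}$. Stage $j$ uses at most $4m_j+2$ products, so the total is $O(m)$.

Let $\mathcal F_j$ be the event that, in each of the stages $1,\dots,j$, both $\cE$ and the conclusion of Lemma~\ref{lem:select} hold. We have $m_1\ge m/(2\log_2m)$ and $n=O(m^4)$. Hence $\Pr(\mathcal F_J)\ge1-CJn^2e^{-cm_1}\ge0.99$ if $C_1$ is large enough. Put $m_0=m_1/2$ and
\[
D_j=1+m_j\,\E[\one_{\mathcal F_j}\Delta(y_j)],\qquad\text{so that}\qquad D_0\le9m .
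\]
When the conclusion of Lemma~\ref{lem:select} holds at stage $j$, that stage has $\eta^2\le C(1+m_{j-1}\Delta(y_{j-1}))/m_j^2$. Its sketch $S$ is independent of everything drawn earlier. So \eqref{eq:stage} and Jensen's inequality give
\[
D_j\le C_2\sqrt{D_{j-1}},\qquad
\E\big[\one_{\mathcal F_j}(\phi(y_j)-\phi^*)\big]\le\frac{CD_{j-1}\phi^*}{m_j^2},
\]
for an absolute constant $C_2\ge1$. Iterating the first inequality and using $2^{J-1}\ge\log_2m$,
\[
D_{J-1}\le C_2^2\,(9m)^{1/\log_2m}\le C .
\]
Thus $\E[\one_{\mathcal F_J}(\phi(y_J)-\phi^*)]\le C\phi^*/m^2$. This is at most $0.01\,\eps\phi^*$ for large $C_1$, and Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:blind}: Lower Bounds}
\begin{proof}
Let $c_0\le1/6$ be a small constant, to be chosen at the end. Set
\begin{align*}
p=D&=\lfloor c_0\min\{b,d,\eps^{-1/2}\}\rfloor&&\text{for Theorem~\ref{thm:main}},\\
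p=1,\quad D&=\lfloor c_0^2\min\{d,\eps^{-1}\}\rfloor&&\text{for Theorem~\ref{thm:blind}}.
\end{align*}
At least one product is always needed, so we may assume that $D$ exceeds any fixed constant. Put $s=(pD)^{-1/2}$. In both cases $b\ge4p+2$, $d\ge D+1$ and $\sqrt\eps\le c_0s$. We give a random input on which every deterministic algorithm with at most $D/2$ products succeeds with probability less than $2/3$. Averaging over internal randomness extends this to randomized algorithms.

\emph{The input.} Let $Z\in\R^{p\times D}$ have independent $\mathcal N(0,1/D)$ entries and rows $z_i$. Put $\ell=\lfloor(b-2)/(4p)\rfloor\ge1$ and $b'=b-4p\ell\in[2,4p+1]$. The rows of $G$, padded with zero coordinates, are:
\begin{itemize}
\item $\ell$ copies each of $(1,z_i)$ and $(1,-z_i)$, for $i=1,\dots,p$;
\item $p\ell$ copies each of $(-1,u)$ and $(-1,-u)$, for a fixed unit vector $u$;
\item $b'$ rows $(0,u'_j)$, where the $u'_j$ are fixed unit vectors that sum to zero.
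\end{itemize}
A product with $G$ can be simulated by one product of the same kind with $Z$.

At a point $(t,0)$, all partial derivatives of the objective vanish except possibly the first. By convexity, $\phi(t,y)\ge\phi(t,0)=2p\ell F(t)$ for every $y$, where
\[
F(t)=\frac1p\sum_i\sqrt{(1-t)^2+\|z_i\|^2}+\sqrt{(1+t)^2+1}+\kappa\sqrt{t^2+1},\qquad \kappa=\frac{b'}{2p\ell}\le\frac52 .
\]
The minimizer $t^*$ of $F$ lies in $[-1,1]$. The middle term shows that $F''\ge5^{-3/2}$ on this interval.

\emph{The median encodes $\|Z\|_F^2$.} The symbols $O_P$ and $o_P$ refer to $D\to\infty$ and are uniform in $\kappa$. Let $\zeta_i=\|z_i\|^2-1$ and $\zeta=\frac1p\sum_i\zeta_i=\|Z\|_F^2/p-1$. The $\zeta_i$ are independent and centered, with $\E\zeta_i^2=2/D$ and $\E\zeta_i^4\le C/D^2$. In particular $\max_i|\zeta_i|=o_P(1)$ and $\zeta=O_P(s)$. By Taylor's theorem,
\[
F'(0)=2^{-1/2}-\frac1p\sum_i(2+\zeta_i)^{-1/2}=2^{-5/2}\zeta+\frac1p\sum_i\varrho(\zeta_i),
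\]
where $|\varrho(x)|\le Cx^2$ for all $x\ge-1$. The last average has a deterministic mean $\bar\varrho=O(1/D)=O(s)$, and its variance is at most $C/(pD^2)=Cs^2/D$. Therefore
\[
F'(0)=2^{-5/2}\zeta+\bar\varrho+o_P(s)=O_P(s),\qquad |t^*|\le5^{3/2}|F'(0)|=O_P(s).
\]
Between $0$ and $t^*$ we have, uniformly, $F''=\kappa_0+o_P(1)$ with $\kappa_0=2^{-1/2}+\kappa$. The mean value theorem gives
\begin{equation}\label{eq:encode}
-\kappa_0t^*=2^{-5/2}\zeta+\bar\varrho+o_P(s).
\end{equation}

Let $\hat t$ be the first coordinate of the output. With probability $1-o(1)$ we have $F(t^*)\le F(0)\le6$ and $|t^*|+12\sqrt\eps\le1$. On this event, success implies $F(\hat t)-F(t^*)\le6\eps$. On the other hand,
\[
F(t^*\pm12\sqrt\eps)-F(t^*)\ge72\cdot5^{-3/2}\eps>6\eps ,
\]
so convexity forces $|\hat t-t^*|\le12\sqrt\eps\le12c_0s$. Define $\hat\zeta=-2^{5/2}(\kappa_0\hat t+\bar\varrho)$. By \eqref{eq:encode},
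\begin{equation}\label{eq:success}
\Pr(\text{success})\le\Pr\big(|\hat\zeta-\zeta|\le Cc_0s\big)+o(1).
\end{equation}

\emph{Few products do not determine $\|Z\|_F^2$.} For Theorem~\ref{thm:main}, let the transcript consist of all the products with $Z$. For Theorem~\ref{thm:blind}, let it consist of the forward products only. In either case the transcript determines $\hat t$. In the second case this is because it determines $w$, and the first column of $G$ is fixed.

Let $P_L$ and $P_R$ project onto the orthogonal complements of the reverse and the forward query vectors in the transcript, respectively. We claim that, given the transcript, $Z-P_LZP_R$ is known, while $P_LZP_R$ is distributed as $P_LZ'P_R$ for an independent copy $Z'$ of $Z$. This follows by induction on the number of products. A new forward query $v$ reveals exactly $P_LZP_Rv$. By rotation invariance, this vector is independent of the restriction of $P_LZP_R$ to the directions orthogonal to $P_Rv$. Reverse queries are symmetric.

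The two parts of $Z$ are orthogonal in the Frobenius inner product. So, given the transcript, $\zeta$ is a known number plus $s^2\chi^2_r$, where $r=\operatorname{rank}(P_L)\operatorname{rank}(P_R)\ge pD/4$. For $r\ge2$ the density of $\chi^2_r$ is at most $C/\sqrt r$. Hence the conditional density of $\zeta$ is at most $C/s$. By \eqref{eq:success}, the success probability is at most $Cc_0+o(1)$. This is less than $2/3$ when $c_0$ is small and $D$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}
\begin{proof}
If $h=0$ the output is the exact mean, so let $h\ge1$. The algorithm is translation equivariant, so we may assume $\bar g_{\sG}=0$. Put
\[
\Sigma=\frac1{|\sG|}\sum_{i\in\sG}g_ig_i^\top,\qquad s^2=\frac1{|\sG|}\sum_{i\in\sG}\|z_i\|^2=\|U^\top\Sigma^{1/2}\|_F^2 .
\]
Note that $\operatorname{tr}\Sigma=\sigma_{\sG}^2$.

\emph{Retained rows have small projections.} In each coordinate $l$, at least $b/2-h$ indices $i\in\sG$ satisfy $|z_{il}|\ge|\bar z_l|$. Hence $\|\bar z\|^2\le2bs^2/(b-2h)$. By Markov's inequality, at most $\lfloor h/3\rfloor$ indices in $\sG$ have $\|z_i\|>s\sqrt{3b/h}$. So at least $b-\lfloor4h/3\rfloor$ points lie within $\|\bar z\|+s\sqrt{3b/h}$ of $\bar z$. It follows that every $i\in I$ satisfies
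\[
\|z_i\|\le Ks,\qquad K=2\sqrt{\frac{2b}{b-2h}}+\sqrt{\frac{3b}h}.
\]

\emph{Distant rows rarely have small projections.} We claim that every fixed $g\ne0$ satisfies
\begin{equation}\label{eq:ball}
\|g\|^k\Pr\big(\|U^\top g\|\le Ks\big)\le(CK\sigma_{\sG})^k .
\end{equation}
This is trivial if $\|g\|\le2K\sigma_{\sG}$. Otherwise let $u=g/\|g\|$, $\xi=U^\top u$ and $s'=\|U^\top(I-uu^\top)\Sigma^{1/2}\|_F$, where $I$ here is the identity matrix. Then $\xi$ is a standard Gaussian vector in $\R^k$, it is independent of $s'$, and $s\le\sigma_{\sG}\|\xi\|+s'$. The event in \eqref{eq:ball} therefore implies $\|\xi\|\le2Ks'/\|g\|$.

Bounding the Gaussian density by its maximum gives $\Pr(\|\xi\|\le t)\le(Ct/\sqrt k)^k$. The variable $s'$ is a $\sigma_{\sG}$-Lipschitz function of $U$ with $\E s'^2\le k\sigma_{\sG}^2$, so Gaussian concentration gives $\E s'^k\le(C\sqrt k\,\sigma_{\sG})^k$. Conditioning on $s'$ proves \eqref{eq:ball}.

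\emph{The error.} The rows in $\sG$ sum to zero, and at most $4h/3$ of them are discarded. By Cauchy--Schwarz,
\[
\Big\|\sum_{i\in I\cap\sG}g_i\Big\|=\Big\|\sum_{i\in\sG\setminus I}g_i\Big\|\le\sqrt{4hb/3}\;\sigma_{\sG}.
\]
For the $h$ rows outside $\sG$ we use Minkowski's inequality and \eqref{eq:ball}. Since $|I|\ge b/3$,
\[
(\E\|\hat g\|^k)^{1/k}\le\frac3b\Big(\sqrt{4hb/3}+ChK\Big)\sigma_{\sG}\le C\sqrt{\frac h{b-2h}}\;\sigma_{\sG}.
\]
This is \eqref{eq:robust}.

\emph{Part (a).} Take $h$ rows equal to a unit vector $u$, $h$ rows equal to $-u$, and $b-2h$ zero rows. Omitting either nonzero group gives a valid set $\sG$. The two sets have means $\pm hu/(b-h)$, and both have $\sigma_{\sG}^2=h(b-2h)/(b-h)^2$. For one of them the expected error is at least $h/(b-h)=\sigma_{\sG}\sqrt{h/(b-2h)}$.

\emph{Part (b).} The guarantee implies that if $b-h$ rows coincide, then the output equals that row almost surely. Let all rows equal $g\sim\mathcal N(0,I)$, except for one uniformly random row, to which an independent standard Gaussian vector is added. As $d\ge2$, a forward product leaves a Gaussian component of $g$ undetermined. A reverse product with $w=0$ reveals nothing. If $w\ne0$, then with probability at least $1/b$ the exceptional row has nonzero weight. In that case $g$ has a nondegenerate Gaussian law given the answer and the position of that row. So the rule fails with positive probability.

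\emph{Part (c).} Run the rule on $G=0$, where it must return $0$. Choose $u\ne0$ orthogonal to its forward queries, of which there are at most $d-1$. Let $A$ be the matrix whose rows are its reverse queries. The system $A\xi=A\one$ is solvable and has rank at most $h$, so it has a solution $\xi$ with at most $h$ nonzero entries. The matrix $(\one-\xi)u^\top$ answers every query with zero, so the rule again returns $0$. But at least $b-h$ of its rows equal $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:train}}
\begin{proof}
Condition on $x_t$. Let $g^\circ$ and $\sigma_\circ^2$ be the empirical mean and total variance of the batch before corruption. Then $\E\|g^\circ-\nabla f(x_t)\|^2\le\sigma^2/b$ and $\E\sigma_\circ^2\le\sigma^2$. Let $\sG$ be a set of $b-h$ untouched rows. We have $\sigma_{\sG}^2\le2\sigma_\circ^2$. Cauchy--Schwarz, applied to the $h$ omitted rows of the clean batch, gives $\|\bar g_{\sG}-g^\circ\|\le2\sqrt\psi\,\sigma_\circ$.

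The matrix $U$ is drawn after the corruption, so Theorem~\ref{thm:robust} applies conditionally on the batch. For $k\in\{1,2\}$, the error $e_t=\hat g_t-\nabla f(x_t)$ therefore satisfies $\E\|e_t\|^k\le\delta^k$.

The rest is the standard analysis of inexact descent; for the normalized step compare \cite{CM20}. For that step, $\ip{\nabla f(x_t)}{\hat g_t/\|\hat g_t\|}\ge\|\nabla f(x_t)\|-2\|e_t\|$, so smoothness gives
\[
f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\|e_t\|+L\gamma^2/2 .
\]
Taking expectations and summing over $t$ proves the first bound. For the step of size $1/L$, smoothness gives
\[
f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2L}+\frac{\|e_t\|^2}{2L},
\]
and summing proves the second bound. Under Assumption~\ref{as:pl}, the same inequality gives
\[
\E f(x_{t+1})-f^*\le(1-\mu/L)\big(\E f(x_t)-f^*\big)+\delta^2/(2L),
\]
and iterating proves the third.
\end{proof}

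\begin{thebibliography}{MMMW21}
\small
\bibitem[AHJ+21]{AHJ21} A. Acharya, A. Hashemi, P. Jain, S. Sanghavi, I. Dhillon and U. Topcu. Robust training in high dimensions via block coordinate geometric median descent. arXiv:2106.08882, 2021.
\bibitem[AFG+23]{AFG23} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem[BS83]{BS83} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.
\bibitem[BHSW20]{BHSW20} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[BGK+21]{BGK21} Z. Bu, S. Gopi, J. Kulkarni, Y. T. Lee, J. H. Shen and U. Tantipongpipat. Fast and memory efficient differentially private-SGD via JL projections. \emph{NeurIPS}, 2021.
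\bibitem[CK26]{CK26} A. Carmel and R. Krauthgamer. Coresets for $k$-means: when does uniform sampling suffice? arXiv:2610.31491, 2026.
\bibitem[CKP26]{CKP26} A. Carmel, R. Krauthgamer and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
\bibitem[CLM+16]{CLM16} M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki and A. Sidford. Geometric median in nearly linear time. \emph{STOC}, 2016.
\bibitem[CM20]{CM20} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem[DHL19]{DHL19} Y. Dong, S. B. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}, 2019.
\bibitem[Don82]{Don82} D. L. Donoho. \emph{Breakdown properties of multivariate location estimators}. Qualifying paper, Harvard University, 1982.
\bibitem[Goo15]{Goo15} I. Goodfellow. Efficient per-example gradient computations. arXiv:1510.01799, 2015.
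\bibitem[GW08]{GW08} A. Griewank and A. Walther. \emph{Evaluating Derivatives}. SIAM, second edition, 2008.
\bibitem[HMT11]{HMT11} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem[LMPV17]{LMPV17} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\bibitem[LR91]{LR91} H. P. Lopuha\"a and P. J. Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. \emph{Annals of Statistics}, 19, 1991.
\bibitem[MMR19]{MMR19} K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. \emph{STOC}, 2019.
\bibitem[Mas90]{Mas90} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.
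\bibitem[MMMW21]{MMMW21} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem[MS23]{MS23} S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.
\bibitem[SAB26]{SAB26} A. Shestakov, V. Aletov and A. Beznosikov. On Johnson--Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.
\bibitem[SER18]{SER18} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem[SL22]{SL22} A. Sobczyk and M. Luisier. Approximate Euclidean lengths and distances beyond Johnson--Lindenstrauss. \emph{NeurIPS}, 2022.
\bibitem[SW18]{SW18} C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. \emph{FOCS}, 2018.
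\bibitem[Sta81]{Sta81} W. A. Stahel. \emph{Robuste Sch\"atzungen: infinitesimale Optimalit\"at und Sch\"atzungen von Kovarianzmatrizen}. PhD thesis, ETH Z\"urich, 1981.
\bibitem[WY24]{WY24} D. P. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. arXiv:2406.02432, 2024.
\bibitem[ZLF+26]{ZLF26} S. Zuo, J. Li, R. Fan, H. Hu and J. Xu. Dimensionality reduction for robust federated learning: a theoretical analysis and convergence guarantee. arXiv:2605.28335, 2026.
\end{thebibliography}
\end{document}
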